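# A Sharp Threshold for Fixed Points of Asymptotically Pseudocontractive Mappings in the Intermediate Sense

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the errors in the intermediate sense may be when the strictness constant is allowed to reach 1. Consider the $L$-Lipschitzian self-mappings of bounded closed convex subsets of Hilbert spaces whose $n$th iterates satisfy the pseudocontractive inequality with constant $\kappa_n\in[0,1]$, factor $1+\gamma_n\to1$ and positive error $c_n\to0$. Here $1<L\le\infty$, and $L=\infty$ stands for uniform continuity. We prove that all these mappings have fixed points if and only if $\liminf c_n/(1-\kappa_n+L^{-n})=0$. Under this condition the fixed point sets are convex and a hybrid projection process converges strongly. When it fails, every closed subset of a Hilbert ball is isometric to the fixed point set of such a mapping. Moreover, on a suitable domain, no deterministic method based on evaluations converges weakly to the fixed point for all such mappings that have exactly one.

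## 1. Introduction and Preliminaries

In what follows, $H$ is a real Hilbert space and $C$ is a nonempty bounded closed convex subset of $H$, of diameter $d$. We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence, $P_C$ for the metric projection onto $C$, and $F(T)$ for the fixed point set of a mapping $T:C\to C$. We call $I-T$ demiclosed at zero if $x_j\rightharpoonup x$ and $x_j-Tx_j\to0$ imply $Tx=x$.

A mapping $T$ is $L$-Lipschitzian if $\|Tx-Ty\|\le L\|x-y\|$ on $C$. It is uniformly Lipschitzian if one constant $L$ serves for all its iterates. It is pseudocontractive if

$$\langle Tx-Ty,x-y\rangle\le\|x-y\|^2,\quad\forall x,y\in C. \tag{1.1}$$

By the theory of Minty [1] and Browder [2], the fixed point set of a continuous pseudocontraction of $C$ is nonempty and convex. Ishikawa [3] devised his two-step process to approximate fixed points of Lipschitzian pseudocontractions.

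The asymptotic classes that concern us are all described by the inequality

$$\|T^nx-T^ny\|^2\le(1+\gamma_n)\|x-y\|^2+\kappa_n\|(I-T^n)x-(I-T^n)y\|^2+c_n \tag{1.2}$$

for all $x,y\in C$ and $n\ge1$. We always assume that $\kappa_n\in[0,1]$, that $\gamma_n,c_n\ge0$, and that $\gamma_n\to0$ and $c_n\to0$. For $\kappa_n=c_n=0$ one obtains the asymptotically nonexpansive mappings of Goebel and Kirk [4]. Additive errors, which give the "intermediate sense", were considered by Bruck et al. [5].

If $\kappa_n\equiv\kappa<1$, then $T$ is an asymptotically $\kappa$-strict pseudocontraction in the intermediate sense. This class is due to Sahu et al. [6], who proved the convexity of $F(T)$ and a demiclosedness principle for its continuous members. Zhao and He [7] studied the Ishikawa process

$$y_n=\beta_nT^nx_n+(1-\beta_n)x_n,\qquad x_{n+1}=\alpha_nT^ny_n+(1-\alpha_n)x_n \tag{1.3}$$

for uniformly continuous members with a fixed point. They obtained weak convergence for summable $\gamma_n$ and $c_n$, and strong convergence of a hybrid version. No Lipschitz condition is needed, but their range of admissible coefficients shrinks to zero as $\kappa\to1$.

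If $\kappa_n\equiv1$, then (1.2) reads

$$\langle T^nx-T^ny,x-y\rangle\le\Big(1+\frac{\gamma_n}2\Big)\|x-y\|^2+\frac{c_n}2, \tag{1.4}$$

and $T$ is asymptotically pseudocontractive in the intermediate sense. Note that (1.2) implies (1.4) for every choice of $\kappa_n$. The case $c_n=0$ goes back to Schu [8]. For uniformly Lipschitzian mappings in Schu's class, Zhou [9] proved convexity and demiclosedness, and also existence under uniform asymptotic regularity. Qin et al. [10] introduced the errors $c_n$ and proved convergence theorems for (1.3), again for uniformly Lipschitzian mappings.

Thus the Lipschitz condition is dispensed with in [6, 7], and strictness in [10]. It is natural to ask whether both can be dropped, since $\kappa=1$ is the case for which Ishikawa's process was designed. We show that they cannot, and we locate the point at which the theory breaks down.

Fix positive errors $c_n$, sequences $\{\kappa_n\}$ and $\{\gamma_n\}$, and $L\in(1,\infty]$. Let $\mathcal P$ be the class of $L$-Lipschitzian mappings satisfying (1.2), on all bounded closed convex subsets of all real Hilbert spaces. For $L=\infty$, "$L$-Lipschitzian" means uniformly continuous and $L^{-n}=0$. We use the convention $c_n/0=\infty$. Our main result, Theorem 2.5, states that existence, convexity, demiclosedness and the possibility of approximating fixed points throughout $\mathcal P$ are each equivalent to

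$$\liminf_{n\to\infty}\frac{c_n}{1-\kappa_n+L^{-n}}=0. \tag{1.5}$$

In particular, for $\kappa_n\equiv1$ and uniformly continuous mappings, no positive error sequence is small enough.

To state that approximation is impossible we need a definition. A *method* on $C$ is a deterministic procedure that works in rounds. In each round it selects a point $v\in C$, is told $Tv$, and outputs a point of $H$. Selections and outputs may be arbitrary functions of the values told so far. They may also depend on $C$, $L$ and the sequences in (1.2). Any process that uses finitely many values of $T$ per step, such as (1.3) with prescribed coefficients and starting point, is a method: its current iterate is repeated as output until the next one is available.

The main new ingredient is a mapping of $L^2(0,\infty)$ that amplifies the far tail of a function and suppresses the rest, so that every orbit becomes almost orthogonal to its starting point at a uniform rate. As in Kakutani's example [11], it is combined with a shift and a source term. Unlike the examples relevant to the threshold $\pi/2$ for uniformly Lipschitzian mappings (see Ma [12]), its iterates cannot be equicontinuous. The existence proof uses Minty's device and an ultrapower, as Wiśnicki [13] does for asymptotically nonexpansive mappings. The convergence proof uses the shrinking projections of Takahashi et al. [14], and the impossibility proof is a resisting oracle argument in the manner of [15].

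For $S:C\to C$ put $\omega_S(s)=\sup\{\|Sx-Sy\|:x,y\in C,\ \|x-y\|\le s\}$, and write $\omega_n=\omega_{T^n}$. Since $C$ is convex, $\omega_S(Ms)\le M\omega_S(s)$ for positive integers $M$. The first two lemmas are versions with errors of classical arguments (compare [1, 16]).

**Lemma 1.1.** *Let $\varepsilon\ge0$ and let $S:C\to C$ satisfy*

$$\langle Sx-Sy,x-y\rangle\le\|x-y\|^2+\varepsilon,\quad\forall x,y\in C. \tag{1.6}$$

*Let $s\in(0,1]$, $y_0\in C$ and $y_{j+1}=(1-s)y_j+sSy_j$. Then, for all $y\in C$ and $m\ge1$,*

$$\|y_m-y\|^2+2s\sum_{j=0}^{m-1}\langle y-Sy,y_j-y\rangle\le\|y_0-y\|^2+m(2s\varepsilon+s^2d^2). \tag{1.7}$$

*Proof.* Put $B=I-S$. We have

$$\|y_{j+1}-y\|^2\le\|y_j-y\|^2-2s\langle By_j,y_j-y\rangle+s^2d^2,$$

and $\langle By_j,y_j-y\rangle\ge\langle By,y_j-y\rangle-\varepsilon$ by (1.6). Sum over $j$. □

**Lemma 1.2.** *If $S:C\to C$ satisfies (1.6), there is $z\in C$ such that*

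$$\langle y-Sy,z-y\rangle\le\varepsilon,\quad\forall y\in C, \tag{1.8}$$

$$\|z-Sz\|^2\le\frac\varepsilon t+td^2+d\,\omega_S(td),\quad\forall t\in(0,1]. \tag{1.9}$$

*In particular, $z\in F(S)$ if $\varepsilon=0$ and $S$ is uniformly continuous.*

*Proof.* Take $s=m^{-1/2}$ in Lemma 1.1, and let $\bar y_m$ be the average of $y_0,\dots,y_{m-1}$. Then $\langle By,\bar y_m-y\rangle\le\varepsilon+d^2m^{-1/2}$ for all $y\in C$. So any weak cluster point $z$ of $\{\bar y_m\}$ satisfies (1.8).

For $y=z-tBz\in C$, (1.8) gives $\langle By,Bz\rangle\le\varepsilon/t$. Also $\|Bz-By\|\le td+\omega_S(td)$ and $\|Bz\|\le d$. Now (1.9) follows from $\|Bz\|^2=\langle By,Bz\rangle+\langle Bz-By,Bz\rangle$. □

For $T$ satisfying (1.2), define

$$\varepsilon_n=\frac{\gamma_nd^2+c_n}{2},\qquad g_n(z)=\sup_{y\in C}\langle y-T^ny,z-y\rangle\quad(z\in C). \tag{1.10}$$

Each $g_n$ is nonnegative, convex, $d$-Lipschitzian and weakly lower semicontinuous. By (1.4), $T^n$ satisfies (1.6) with $\varepsilon=\varepsilon_n$. Together with Lemma 1.2, this gives

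$$\min_Cg_n\le\varepsilon_n,\qquad g_n(z)\le\varepsilon_n+d\|z-T^nz\|. \tag{1.11}$$

**Lemma 1.3.** *Let $T:C\to C$ be uniformly continuous and satisfy (1.2), and suppose that $\liminf\omega_n(c_n)=0$. There are an infinite set $\Lambda\subset\mathbb N$ and numbers $\delta_n$, tending to zero along $\Lambda$, with the following property. For all $n\in\Lambda$ and $u\in C$, some $z\in C$ satisfies*

$$\|z-u\|^2\le g_n(u)+d\delta_n,\qquad\|z-T^nz\|\le\|z-u\|+\delta_n. \tag{1.12}$$

*Proof.* Choose $\Lambda$ so that $\gamma_n\le2$ on $\Lambda$ and $\omega_n(c_n)\to0$ along $\Lambda$. Put

$$\delta_n=2\inf_{0<t\le1}\Big(\frac{c_n}t+td^2+d\,\omega_n(td)\Big)^{1/2}.$$

If $c_n=0$, then $\delta_n=0$. For the other large $n\in\Lambda$ take $t=Mc_n$, where $M$ is a fixed positive integer. Since $\omega_n(Mdc_n)\le\lceil Md\rceil\omega_n(c_n)$, we obtain $\limsup_\Lambda\delta_n^2\le4/M$. Hence $\delta_n\to0$ along $\Lambda$.

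For $n\in\Lambda$, the mapping $Sx=(u+T^nx)/2$ satisfies (1.6) with $\varepsilon=c_n$, and $\omega_S\le\omega_n$. Lemma 1.2 provides $z\in C$ such that

$$r:=2(z-Sz)=(z-T^nz)-(u-z)$$

has norm at most $\delta_n$. This gives the second inequality in (1.12). The first follows from $g_n(u)\ge\langle z-T^nz,u-z\rangle=\|u-z\|^2+\langle r,u-z\rangle$. □

**Lemma 1.4.** *If (1.5) holds, then $\liminf\omega_n(c_n)=0$ for every $T\in\mathcal P$.*

*Proof.* Expanding (1.2) and bounding distances by $d$, we get

$$(1-\kappa_n)\|T^nx-T^ny\|^2\le(4+\gamma_n)d\|x-y\|+c_n.$$

Therefore $(1-\kappa_n)\omega_n(c_n)^2\le((4+\gamma_n)d+1)c_n$. If $L<\infty$, we also have $\omega_n(c_n)\le L^nc_n$. Whenever the quotient in (1.5) is finite, one of the numbers $c_n/(1-\kappa_n)$ and $L^nc_n$ is at most twice that quotient. The assertion follows. □

## 2. Main Results

**Theorem 2.1.** *Let $C$ be a nonempty bounded closed convex subset of a Hilbert space $H$, and let $T:C\to C$ be a uniformly continuous mapping satisfying (1.2). Assume that $\liminf\omega_n(c_n)=0$. Then*

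$$F(T)=\{q\in C:g_n(q)\to0\}. \tag{2.1}$$

*This set is nonempty, closed and convex, and $I-T$ is demiclosed at zero.*

*Proof.* Take $\Lambda$ from Lemma 1.3 and a free ultrafilter $\mathcal U$ on $\mathbb N$ containing $\Lambda$. Let $\widetilde H$ be the corresponding ultrapower, which is a Hilbert space containing $H$ as the constant sequences. The classes $[z_n]$ of sequences in $C$ form a bounded closed convex set $\widetilde C$. The formula $\widetilde T[z_n]=[Tz_n]$ defines a uniformly continuous self-mapping of $\widetilde C$. Put

$$Z=\{[z_n]\in\widetilde C:\lim_{\mathcal U}g_n(z_n)=0\}.$$

By (1.11) and the properties of $g_n$, the set $Z$ is well defined, nonempty, closed and convex. There are three steps.

*Step 1* ($\widetilde T$ is a pseudocontraction of $Z$ into itself). By (1.11) and Lemma 1.3, a point of $\widetilde C$ belongs to $Z$ if and only if it has a representative $\{z_n\}\subset C$ with $\lim_{\mathcal U}\|z_n-T^nz_n\|=0$. For such a representative, uniform continuity gives

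$$\lim_{\mathcal U}\|Tz_n-T^{n+1}z_n\|=0. \tag{2.2}$$

As $T^{n+1}z_n=T^n(Tz_n)$, it follows that $\widetilde T(Z)\subset Z$. Now apply (1.4), with index $n+1$, to such representatives of $z,w\in Z$. By (2.2), the limit is

$$\langle\widetilde Tz-\widetilde Tw,z-w\rangle\le\|z-w\|^2.$$

*Step 2* (formula (2.1) holds). If $q\in F(T)$, then $g_n(q)\le\varepsilon_n\to0$. Conversely, let $g_n(q)\to0$, so that $q\in Z$. For $z\in Z$, with a representative as in Step 1, we have

$$\langle z_n-T^{n+1}z_n,q-z_n\rangle\le g_{n+1}(q).$$

By (2.2), $\langle z-\widetilde Tz,q-z\rangle\le0$. Choose $z=(1-t)q+tTq$, which lies in $Z$ by Step 1. Dividing by $t$ and letting $t\downarrow0$, we obtain $\|q-Tq\|^2\le0$. This proves (2.1), and (2.1) shows that $F(T)$ is closed and convex.

*Step 3* (demiclosedness and existence). Suppose that $x_j\rightharpoonup q$ and $x_j-Tx_j\to0$. By uniform continuity, $x_j-T^nx_j\to0$ for each fixed $n$. Hence $g_n(q)\le\liminf_jg_n(x_j)\le\varepsilon_n$, and $q\in F(T)$ by Step 2.

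Finally, Step 1 and Lemma 1.2 show that $\widetilde T$ has a fixed point in $Z$. Thus $\inf_C\|x-Tx\|=0$. Weak compactness of $C$ and demiclosedness now give $F(T)\ne\emptyset$. □

Under the same hypotheses, the nearest fixed point can be computed without any summability condition.

**Theorem 2.2.** *Let $C$ and $T$ be as in Theorem 2.1, and put $\theta_n=\gamma_nd^2+c_n+d^2/n$. Starting from $x_1\in C_1=C$, define*

$$\begin{aligned}
&y_{n,0}=x_n,\qquad y_{n,j+1}=\Big(1-\frac1n\Big)y_{n,j}+\frac1nT^ny_{n,j}\quad(0\le j<n),\\
&z_n=\text{the first of }y_{n,0},\dots,y_{n,n}\text{ at maximal distance from }x_n,\\
&C_{n+1}=\{z\in C_n:\|z_n-z\|^2\le\|x_n-z\|^2+\theta_n\},\\
&x_{n+1}=P_{C_{n+1}}x_1.
\end{aligned} \tag{2.3}$$

*Then $\{x_n\}$ is well defined and converges strongly to $P_{F(T)}x_1$.*

*Proof.* The inequality defining $C_{n+1}$ is affine in $z$, so each $C_n$ is closed and convex. Use (1.7) with $S=T^n$, $\varepsilon=\varepsilon_n$, $s=1/n$ and $y=p\in F(T)$. It gives $\|y_{n,j}-p\|^2\le\|x_n-p\|^2+\theta_n$ for $j\le n$. Hence $\emptyset\ne F(T)\subset C_n$ for every $n$, and the process is well defined.

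For $m\ge n$ we have $x_m\in C_n$, and therefore

$$\|x_m-x_n\|^2\le\|x_m-x_1\|^2-\|x_n-x_1\|^2.$$

So $\|x_n-x_1\|$ is nondecreasing and $\{x_n\}$ is Cauchy. Its limit $q$ satisfies $\|q-x_1\|\le\|P_{F(T)}x_1-x_1\|$. It remains to show that $q\in F(T)$.

From $x_{n+1}\in C_{n+1}$ we get $\|z_n-x_{n+1}\|\to0$. Consequently

$$r_n:=\max_j\|y_{n,j}-x_n\|=\|z_n-x_n\|\to0.$$

Let $\bar y_n$ be the average of $y_{n,0},\dots,y_{n,n-1}$, so that $\bar y_n\to q$. With $m=n$, (1.7) yields, for all $y\in C$,

$$2\langle y-T^ny,\bar y_n-y\rangle\le\|x_n-y\|^2-\|y_{n,n}-y\|^2+\theta_n\le2dr_n+\theta_n.$$

Thus $g_n(\bar y_n)\to0$. Hence $g_n(q)\to0$, and $q\in F(T)$ by (2.1). □

We turn to the case in which (1.5) fails. Products of Hilbert spaces carry the usual Hilbert norm.

**Theorem 2.3.** *Let $L\in(1,\infty]$ and $c_n>0$, and suppose that (1.5) fails. Let $K$ be a nonempty bounded closed convex subset of a Hilbert space. There is a bounded closed convex set $W\subset L^2(0,\infty)$, containing $0$, such that each $1$-Lipschitzian function $f:K\to[0,1]$ determines a self-mapping $T_f$ of $K\times W$ with the following properties:*

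(i) *$T_f$ is $L$-Lipschitzian and satisfies (1.2) with $\gamma_n=0$;*

(ii) *$F(T_f)=f^{-1}(0)\times\{0\}$;*

(iii) *$T_f(x,w)$ depends on $f$ only through the number $f(x)$.*

*In particular, for every closed set $F\subset K$, including the empty set, $F\times\{0\}$ is the fixed point set of a member of $\mathcal P$.*

*Proof.* The last assertion follows by taking $f=\min\{1,\operatorname{dist}(\cdot,F)\}$, with $f\equiv1$ if $F=\emptyset$. Since all $c_n$ are positive, the hypothesis says that

$$\sigma:=\inf_{n\ge1}\frac{c_n}{1-\kappa_n+L^{-n}}>0. \tag{2.4}$$

The construction takes six steps.

*Step 1* (a general form for $T_f$). Let $R>0$, and let $h:(0,R]\to[0,\infty)$ be continuous with integral $R$. Put $\varphi(t)=\int_0^th$. Then $\varphi$ is a nondecreasing self-mapping of $[0,R]$ that fixes both endpoints. Let $\psi:[0,R]\to[0,\infty)$ be continuous, with

$$\psi(0)>0,\qquad\psi^2+\varphi\le R. \tag{2.5}$$

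Set $W=\{w\in L^2(0,\infty):w\ge0,\ \|w\|^2\le R\}$. For $w\in W$ define

$$\tau_w(s)=\int_s^\infty w^2,\qquad(Gw)(s)=\sqrt{h(\tau_w(s))}\;w(s),$$

where $(Gw)(s)=0$ if $\tau_w(s)=0$. Since $\tau_w'=-w^2$ almost everywhere, a change of variable gives

$$\tau_{Gw}=\varphi\circ\tau_w. \tag{2.6}$$

Let $V$ be translation to the right by $1$, with $Vw=0$ on $(0,1)$, and let $\chi$ be the indicator function of $(0,1)$. Define

$$T_f(x,w)=\big(x,\ f(x)\psi(\|w\|^2)\chi+VGw\big). \tag{2.7}$$

The two terms in the second component are nonnegative and orthogonal. By (2.5) and (2.6), their sum lies in $W$. Property (iii) is evident.

*Step 2* (orbits become almost orthogonal to their starting points). Write $T_f^n(x,w)=(x,w_n)$, and let $b_n$ be the supremum of $\langle w_n,w\rangle$ over all $f$, $x$ and $w$. We claim that any numbers $R=a_0>a_1>\dots>a_n>0$ satisfy

$$b_n\le\sum_{k=1}^n\sqrt{a_{k-1}\big(R-\varphi^n(a_k)\big)}+\sqrt{Ra_n}, \tag{2.8}$$

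where $\varphi^n$ denotes the $n$th iterate.

Indeed, (2.6) gives $\tau_{w_{m+1}}(s)\ge\tau_{w_{m+1}}(s+1)=\varphi(\tau_{w_m}(s))$. By induction, $\tau_{w_n}(s)\ge\varphi^n(\tau_w(s))$, and so

$$\int_0^sw_n^2\le R-\varphi^n(\tau_w(s)),\quad\forall s\ge0. \tag{2.9}$$

Let $s_k$ be the least $s\ge0$ with $\tau_w(s)\le a_k$. Then $s_0=0$, and $\tau_w(s_k)=a_k$ whenever $s_k>0$. If the interval $(s_{k-1},s_k)$ is nonempty, the integral of $w^2$ over it is at most $a_{k-1}$. By (2.9), that of $w_n^2$ is at most $R-\varphi^n(a_k)$. On $(s_n,\infty)$ the corresponding bounds are $a_n$ and $R$. The Cauchy–Schwarz inequality on each interval gives (2.8).

*Step 3* (the error in (1.2) and the fixed point set). Take two points $(x,w)$ and $(x',w')$, and put $p=w_n-w_n'$ and $q=w-w'$. All four functions are nonnegative, so

$$\|p\|^2\le2R,\qquad\langle p,q\rangle\le\langle w_n,w\rangle+\langle w_n',w'\rangle\le2b_n.$$

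In (1.2) with $\gamma_n=0$, the contributions of the first components cancel. What remains is

$$\begin{aligned}
\|p\|^2-\|q\|^2-\kappa_n\|q-p\|^2&=(1-\kappa_n)\|p\|^2+2\kappa_n\langle p,q\rangle-(1+\kappa_n)\|q\|^2\\
&\le2R(1-\kappa_n)+4b_n.
\end{aligned} \tag{2.10}$$

Suppose that $b_n\to0$. If $(x,w)$ is fixed, then $\|w\|^2\le b_n$ for all $n$, so $w=0$. Since $T_f(x,0)=(x,f(x)\psi(0)\chi)$, property (ii) follows.

*Step 4* (the case $L=\infty$). Put $R=\min\{1,\sigma/4\}$. Choose $R=a_0>a_1>\cdots$, tending to zero, with $a_n\le(c_n/8)^2$ for $n\ge1$. Choose a continuous $h\ge0$ on $(0,R]$ that vanishes on $[a_1,R]$ and at every $a_k$, and satisfies

$$\int_{a_{k+1}}^{a_k}h=a_{k-1}-a_k\quad(k\ge1).$$

Let $\psi=\sqrt{R-\varphi}$. We have $\varphi(a_k)=a_{k-1}$ for $k\ge1$, so $\varphi^n(a_k)=R$ for $k\le n$. By (2.8), $b_n\le\sqrt{Ra_n}\le c_n/8$. Hence $b_n\to0$, and the right side of (2.10) is at most $c_n$.

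It remains to check that $G$ is uniformly continuous on $W$. Fix $\eta\in(0,R/3)$, and let $w,v\in W$ satisfy $\|w-v\|\le\delta$, where $2\sqrt R\,\delta\le\eta$. Then $|\tau_w-\tau_v|\le2\sqrt R\,\delta$ everywhere. Let $s^*$ be the least $s$ with $\tau_w(s)\le2\eta$.

By (2.6), both $Gw$ and $Gv$ have norm at most $\sqrt{\varphi(3\eta)}$ on $(s^*,\infty)$. On $(0,s^*)$, both $\tau_w$ and $\tau_v$ take values in $[\eta,R]$. On that interval $\sqrt h$ has a finite bound $M_\eta$ and a modulus of continuity $\Omega_\eta$. Therefore

$$\|Gw-Gv\|\le2\sqrt{\varphi(3\eta)}+M_\eta\delta+\sqrt R\,\Omega_\eta(2\sqrt R\,\delta).$$

Let $\delta\to0$ and then $\eta\to0$. This settles the case $L=\infty$.

*Step 5* (for $L<\infty$, a choice that makes $T_f$ $L$-Lipschitzian). Put $\lambda=L^2>1$ and

$$h(t)=\lambda e^{-t},\qquad\varphi(t)=\lambda(1-e^{-t}).$$

Let $R$ be the positive fixed point of $\varphi$, and put $\mu=\varphi'(R)=\lambda e^{-R}$. Take $\psi(t)=\eta(R-t)$, where $\eta>0$ is so small that

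$$\eta^2R\le\mu,\qquad8\eta^2\le\mu,\qquad2\eta^2R^2\le\lambda-1. \tag{2.11}$$

Since $R-\varphi(t)\ge\mu(R-t)$ on $[0,R]$, the first of these conditions gives (2.5).

Now $Gw=Le^{-\tau_w/2}w$, and this formula defines a smooth mapping on all of $L^2(0,\infty)$. With $\Phi(s)=\int_s^\infty wv$, its derivative is

$$G'(w)v=Le^{-\tau_w/2}(v-w\Phi).$$

Almost everywhere we have $(e^{-\tau_w}\Phi^2)'=e^{-\tau_w}(w^2\Phi^2-2wv\Phi)$. Integrating over $(0,\infty)$, we obtain for $w\in W$

$$\|G'(w)v\|^2=\lambda\int_0^\infty e^{-\tau_w}v^2-\lambda e^{-\|w\|^2}\langle w,v\rangle^2\le\lambda\|v\|^2-\mu\langle w,v\rangle^2. \tag{2.12}$$

The negative term will absorb the variation of the source term in (2.7). Let $(x(t),w(t))=(x+t\xi,w+tv)$, $0\le t\le1$, be a segment in $K\times W$. Its image under $T_f$ is a Lipschitzian curve. For almost every $t$,

$$\Big|\frac{d}{dt}\Big(f(x(t))\,\psi(\|w(t)\|^2)\Big)\Big|\le\eta R\|\xi\|+2\eta|\langle w(t),v\rangle|.$$

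Since $\chi$ is orthogonal to the range of $V$, (2.11) and (2.12) give

$$\begin{aligned}
\Big\|\frac d{dt}T_f(x(t),w(t))\Big\|^2&\le(1+2\eta^2R^2)\|\xi\|^2+\lambda\|v\|^2+(8\eta^2-\mu)\langle w(t),v\rangle^2\\
&\le L^2(\|\xi\|^2+\|v\|^2).
\end{aligned}$$

Thus $T_f$ is $L$-Lipschitzian.

*Step 6* (for this choice $b_n=O(L^{-n})$, and rescaling). From $\lambda=R/(1-e^{-R})$ we get

$$\lambda\mu=\Big(\frac{R}{2\sinh(R/2)}\Big)^2<1.$$

Choose $\nu\in(\mu,1/\lambda)$ and $a_1\in(0,R)$ with $\varphi'(a_1)\le\nu$. The function $\varphi$ maps $[a_1,R]$ into itself with derivative at most $\nu$. Hence

$$R-\varphi^j(a_1)\le R\nu^j\quad(j\ge0). \tag{2.13}$$

Put $a_0=R$ and $a_{k+1}=\varphi^{-1}(a_k)$ for $k\ge1$. By concavity, $\varphi(t)/t\ge\varphi(a_1)/a_1>1$ on $(0,a_1]$. So $\{a_k\}$ decreases geometrically and $\sum a_k<\infty$. The inequality $\varphi(t)\ge\lambda te^{-t/2}$ gives $\lambda a_{k+1}\le a_ke^{a_{k+1}/2}$ for $k\ge1$. It follows that $a_k\le A\lambda^{-k}$ for some constant $A$ and all $k\ge0$.

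We have $\varphi^n(a_k)=\varphi^{n-k+1}(a_1)$ for $1\le k\le n$. Therefore (2.8) and (2.13) yield

$$b_n\le\sqrt{AR}\;L^{-n}\sum_{i=0}^n(\lambda\nu)^{i/2}\le ML^{-n},$$

where $M$ does not depend on $n$, $K$ or $f$. By Step 3, property (ii) holds, and (1.2) holds with $\gamma_n=0$ and with error $M'(1-\kappa_n+L^{-n})$, where $M'=\max\{2R,4M\}$.

Finally, choose $\rho\in(0,1]$ with $\rho^2M'\le\sigma$. Carry out the construction for the set $\rho^{-1}K$ and the function $x\mapsto f(\rho x)$, and conjugate the resulting mapping by the dilation of ratio $\rho$. The new mapping acts on $K\times\rho W$, is $L$-Lipschitzian, and satisfies (ii) and (iii). Its errors are multiplied by $\rho^2$, so they are at most $c_n$ by (2.4). □

The next theorem shows that assuming the existence of a fixed point, even a unique one, does not restore convergence.

**Theorem 2.4.** *Let $L\in(1,\infty]$ and $c_n>0$, and suppose that (1.5) fails. There is a bounded closed convex subset $C$ of a separable Hilbert space with the following property. For every method on $C$, some $T:C\to C$ in $\mathcal P$ has exactly one fixed point, and the outputs of the method do not converge weakly to it.*

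*Proof.* Let $K$ be the closed unit ball of $\ell_2$, with standard basis $\{e_j\}$, and let $C=K\times W$ be given by Theorem 2.3. Put $\ell(x,w)=\langle x,e_1\rangle$.

*Step 1* (functions attached to trees of balls). Let $r_k=8^{-k}$. The open unit ball has level $0$. If a ball has level $k$ and center $p$, its children are the open balls of radius $r_{k+1}$ with centers $p+(r_k/4)e_j$, $j\ge1$. They have level $k+1$, are pairwise disjoint, and lie within distance $3r_k/8$ of $p$. Thus distinct balls of the same level are disjoint.

A *tree* is a family of balls of positive levels that contains the parent of each of its members of level at least $2$. Given a tree, put

$$u_k(x)=\sup_p\min\Big\{\frac{r_k}2,\ (r_k-\|x-p\|)_+\Big\},\qquad f=\sum_{k\ge1}2^{-k}\Big(\frac{r_k}2-u_k\Big).$$

Here $p$ runs over the centers of the members of level $k$, and $u_k=0$ if there are none. For each $x$, at most one term in the supremum is nonzero.

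The function $f:K\to[0,1]$ is $1$-Lipschitzian. It vanishes at $x$ exactly when, for every $k$, the point $x$ is within $r_k/2$ of the center of a member of level $k$. Hence the zeros of $f$ correspond bijectively to the infinite branches of the tree, each zero being the common point of the balls of its branch. Adding balls to the tree changes $f$ only inside those balls.

*Step 2* (construction of a tree against a given method). We run the method while enlarging a finite tree. Each query is answered with the mapping $T_f$ of the current tree. Call a ball *fresh* if it is not in the current tree and contains the $K$-component of no previous query. At any time, every ball has infinitely many fresh children. We add only fresh balls. By Theorem 2.3(iii), all answers therefore agree with the mapping $T_f$ of the final tree, which is the union of the finite ones.

Start with the single ball $A_1$ of level $1$ and center $e_1/4$. Phase $k=1,2,\dots$ proceeds as follows. Add a fresh ball of level $1$, and let the method play one round. If the output satisfies $\ell\ge1/8$, add a fresh child of the ball added last, play another round, and repeat. As soon as an output satisfies $\ell<1/8$, add a fresh child $A_{k+1}$ of $A_k$ and end the phase.

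*Step 3* (the method fails). Suppose that some phase never ends. The final tree has exactly one infinite branch, and this branch starts at a ball with center $e_j/4$ for some $j\ge2$. So $T_f$ has a unique fixed point, at which $\ell<1/8$. However, all late outputs satisfy $\ell\ge1/8$.

Suppose instead that every phase ends. The only infinite branch is then $A_1\supset A_2\supset\cdots$. So $T_f$ has a unique fixed point, at which $\ell>1/8$. However, infinitely many outputs satisfy $\ell<1/8$.

In both cases the outputs do not converge weakly to the fixed point. □

We can now state the complete result.

**Theorem 2.5.** *Let $L\in(1,\infty]$, $\kappa_n\in[0,1]$, $\gamma_n\ge0$ and $c_n>0$, with $\gamma_n\to0$ and $c_n\to0$. Let $\mathcal P$ be the class of $L$-Lipschitzian (for $L=\infty$, uniformly continuous) self-mappings of nonempty bounded closed convex subsets of real Hilbert spaces that satisfy (1.2). The following are equivalent:*

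(i) $\liminf_{n\to\infty}c_n/(1-\kappa_n+L^{-n})=0$;

(ii) *every $T\in\mathcal P$ has a fixed point;*

(iii) *$F(T)$ is convex for every $T\in\mathcal P$;*

(iv) *$I-T$ is demiclosed at zero for every $T\in\mathcal P$;*

(v) *on every $C$, some method converges strongly to a fixed point for all $T:C\to C$ in $\mathcal P$;*

(vi) *on every $C$, some method converges weakly to the fixed point for all $T:C\to C$ in $\mathcal P$ that have exactly one fixed point.*

*Proof.* By Lemma 1.4 and Theorems 2.1 and 2.2, (i) implies (ii)–(v). Clearly (v) implies (vi).

Suppose that (i) fails, and apply Theorem 2.3 to the unit ball of $\ell_2$. The choice $F=\emptyset$ contradicts (ii). The choice $F=\{e_j:j\ge1\}$ contradicts (iii). It also contradicts (iv), because the fixed points $(e_j,0)$ converge weakly to $(0,0)$, which is not fixed. Theorem 2.4 contradicts (vi), and hence (v). □

**Corollary 2.6.** *Let $c_n>0$, $c_n\to0$ and $\gamma_n\to0$, and consider self-mappings of nonempty bounded closed convex subsets of Hilbert spaces.*

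(i) *For $1<L<\infty$, all $L$-Lipschitzian mappings satisfying (1.4) have fixed points if and only if $\liminf L^nc_n=0$.*

(ii) *For $\kappa_n<1$, all uniformly continuous mappings satisfying (1.2) have fixed points if and only if $\liminf c_n/(1-\kappa_n)=0$.*

(iii) *However rapidly $c_n$ tends to zero, some uniformly continuous mapping satisfying (1.4) has no fixed point.*

**Remark 2.7.** Take $1<L<\infty$, $\kappa_n\equiv1$, $\gamma_n=0$ and $c_n=L^{-n}$. The mappings of Theorem 2.4 are then Lipschitzian, have summable errors, and have a unique fixed point. Apart from $\kappa<1$, they meet every requirement that [7, Theorems 2.1 and 2.3] place on the mapping. So those theorems cannot be extended to $\kappa=1$ by any prescribed choice of coefficients, nor by any other method in the sense of Section 1. Likewise, the uniform Lipschitz condition of [10] cannot be weakened to a Lipschitz condition on $T$ alone.

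**Remark 2.8.** Theorems 2.1 and 2.2 apply whenever $T$ is uniformly continuous and $\liminf c_nL_n=0$, where $L_n$ is a Lipschitz constant of $T^n$. We have proved that this condition is optimal for $L_n=L^n$, and we make no such claim for subexponential growth. Also, the domains in Theorem 2.3 have empty interior. We do not know whether a counterexample can be defined on a ball.
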